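# Learning Maximum Entropy Correlated Equilibria Without an Arbiter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a regret-based learning rule under which play converges almost surely, at a polynomial rate, to the exact maximum entropy correlated equilibrium of any finite game. Each player knows only her own payoffs, sees only her neighbors' actions, and randomizes privately. This removes the arbiter and the inference step from the convergence theorem of Ortiz, Schapire and Kakade, and answers a question they left open. We also determine the bounded-degree networks on which the equilibrium can be approximated in a number of rounds independent of the number of players. They are exactly the hyperfinite ones, and our rule succeeds on all of them.

## 1 Introduction

An equilibrium is most convincing as a prediction when the players can reach it by themselves. Correlated equilibrium does well by this standard, since simple regret-based rules drive empirical play to the set of correlated equilibria. That set can be large, however, and the guarantee does not say which of its members will appear.

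The member of maximum entropy is an attractive choice. It is unique, and it inherits the graphical structure of the game. Ortiz, Schapire and Kakade [2006] proved that two gradient algorithms converge to the maximum entropy $\epsilon$-correlated equilibrium when $\epsilon>0$. They gave no rate. Each of their iterations needs exact inference in a distribution over all joint actions, which they can do efficiently under bounded tree-width. Their distributed version assigns this work to an arbiter. They asked whether a more natural rule, for example one based on regret, can reach the same equilibrium.

The main contribution of this paper is such a rule. Players follow a convention and occasionally try something else. A player tends to object to a trial if it increases the regrets that have troubled her in the past. A trial that draws no objection becomes the new convention.

First, we prove that the rule converges in every game and for every $\epsilon\ge0$, with rates. A round costs each player $O(m)$ payoff look-ups, where $m$ is the number of actions, whatever the graph. Second, on every hyperfinite class of bounded-degree graphs, including the planar ones, the rule reaches any given accuracy per player in a time independent of the size of the graph. On every other class of bounded degree, no local rule does so. Third, on grids it reaches in polynomial time a distribution of nearly maximal entropy that is an approximate equilibrium for every player.

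## 2 Preliminaries

A *graphical game* [Kearns et al., 2001] has $n$ players, who are the vertices of an undirected graph $G$. Each has an action set $\mathcal A$ of size $m\ge2$. The neighborhood $N_i$ consists of $i$ and her neighbors, and has size at most $k$. The payoff $M_i(a)\in[0,1]$ depends only on the actions in $N_i$. A normal-form game is the case of a complete graph.

Write $a[i:c]$ for the joint action $a$ with its $i$th entry replaced by $c$. For actions $b\ne c$, define the *regret*
$$r_{i,b,c}(a)=\mathbf 1[a_i=b]\,\big(M_i(a[i:c])-M_i(a)\big).$$
Let $r_i$ collect the regrets of player $i$, and let $r$ collect all of them. Fix $\epsilon\in[0,1]$ and put $g=r-\epsilon\mathbf 1$. A distribution $P$ on $\mathcal A^n$ is an *$\epsilon$-correlated equilibrium* ($\epsilon$-CE) if $\mathbb E_Pg\le0$. Let $P^*$ be the $\epsilon$-CE of largest entropy (the ME $\epsilon$-CE), and let $H^*=H(P^*)$.

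Let $\operatorname{viol}(P)$ be the sum of the positive parts of the coordinates of $\mathbb E_Pg$. We call $P$ *$\delta$-optimal* if
$$\operatorname{viol}(P)\le\delta n\qquad\text{and}\qquad H(P)\ge H^*-\delta n .$$

In repeated play, $\hat P_t$ is the empirical distribution of the first $t$ joint actions. Its expectation $\bar P_t$ is the law of play in a uniformly random round among the first $t$. Dynamics are *uncoupled* if each player initially knows no payoff function but her own. We call uncoupled dynamics *local* if, in each round, information passes only between neighbors. In our lower bound, local dynamics may know $G$, share random bits, and send neighbors arbitrary messages.

Let $\alpha_G(u)$ be the smallest fraction of vertices whose removal leaves components of size at most $u$. A class of graphs is *hyperfinite* if $\sup_G\alpha_G(u)\to0$ as $u\to\infty$. Graphs excluding a fixed minor, such as planar graphs, satisfy $\alpha_G(u)=O(u^{-1/2})$ [Alon et al., 1990].

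A class has *polynomial growth* if balls of radius $s$ have size at most a fixed polynomial in $s$. Grids of fixed dimension are examples. Such a class is hyperfinite, since one can repeatedly cut out a ball of bounded radius whose outer boundary is a small fraction of its size.

## 3 Related Work

The closest work is that of Ortiz et al. [2006], which builds on Kakade et al. [2003]. Its conference version [Ortiz et al., 2007] states convergence to the maximum entropy CE itself, so we do not claim the case $\epsilon=0$ alone as new. General methods for entropy maximization [Straszak and Vishnoi, 2019; Bürgisser et al., 2020] depend far better on the accuracy than our rule does. They are centralized, and need a counting oracle or a list of all $m^n$ joint actions.

Regret-based learning [Foster and Vohra, 1997; Hart and Mas-Colell, 2000; Anagnostides et al., 2022] guarantees convergence to the set of CE. Borowski et al. [2015] select efficient coarse correlated equilibria using a common random signal. Uncoupled players could also spell out their payoff tables through their actions and then solve the game, as in the communication view of Hart and Mansour [2010]. Our players keep only $O(m^2+k)$ numbers each and build no model of anyone's payoffs.

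Several ingredients of the rule are known. Experiments around a benchmark action appear in Young [2009], and logit choice in Blume [1993]. Accepting a move by unanimous local tests is the factorized filter of Michel et al. [2014], and Feng et al. [2017] use local filters for distributed sampling. Younes [1988], Jiang and Walrand [2010] and Jang et al. [2018] tune a Gibbs distribution from a running Markov chain.

The closest precedent for Theorem 2 is Hutchcroft, Rospuskova and Tamuz [2026]. For the pure coordination game, they show that logit dynamics coordinate in bounded time on hyperfinite graphs, and that symmetric local strategies cannot do so elsewhere. Our upper bound covers arbitrary games, where there is no given potential and the Gibbs distribution must itself be learned. It uses the free-energy method of Holley [1971]. Our lower bound hides a coordination problem inside entropy maximization, and then follows their idea of coupling the influence distributions of neighbors.

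## 4 Results

The rule is described in Section 5.2. In its $j$th period the players hold weights $\lambda^j$, which define a Gibbs distribution $\pi_{\lambda^j}$. The weights are capped at
$$B_j=\omega_j+\beta\ln j .$$
Here $0\le\beta\le1/(8nkm)$, and $\omega_j$ is nondecreasing and unbounded, with $1\le\omega_j\le(1+\ln j)^{1/5}$. The default is $\omega_j=(1+\ln j)^{1/5}$. With $\beta=0$, the players need no information about $n$ or $k$.

**Theorem 1.** *(ME $\epsilon$-CE Learning) In every game, for every $\epsilon\in[0,1]$ and all caps as above, both $\hat P_t$ and $\pi_{\lambda^j}$ converge to $P^*$ almost surely. Moreover, almost surely:*

*(a) if $\epsilon>0$, then $\|\hat P_t-P^*\|_1=O(t^{-1/4}\sqrt{\ln t})$;*

*(b) if $\epsilon=0$ and $\beta>0$, then $\|\hat P_t-P^*\|_1=O(t^{-\gamma})$ for some $\gamma>0$ depending on the game and $\beta$.*

The implied constants depend on the game, the parameters and the sample path. The rule can also be protected against opponents who do not follow it.

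**Corollary 1.** *(No-Regret Selection) There is a local rule under which a player's average internal regret has limit superior at most $0$, almost surely, against arbitrary opponents. If all players use it, $\hat P_t$ converges almost surely to the exact maximum entropy CE.*

The next two results are uniform over payoffs and hold for every allowed $\beta$.

**Theorem 2.** *(Large Populations) For a class $\mathcal C$ of graphs of bounded degree, the following are equivalent.*

*(a) $\mathcal C$ is hyperfinite.*

*(b) For some sequence $\omega$, our rule has the following property. For all $m$ and $\delta>0$ there is $T$ such that $\bar P_t$ is $\delta$-optimal for every $t\ge T$, every $\epsilon\in[0,1]$, and every $m$-action game on a graph in $\mathcal C$.*

*(c) For all $m$ and $\delta>0$ there are $T$ and some local dynamics for which $\bar P_T$ is $\delta$-optimal, with $\epsilon=0$, in every $m$-action game on a graph in $\mathcal C$.*

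*If $\mathcal C$ excludes a fixed minor, then (b) holds with the default $\omega$ and $T=\exp(O(\delta^{-5}))$ as $\delta\to0$.*

Theorem 2 controls the violation averaged over players. Under polynomial growth we can control it for each player.

**Theorem 3.** *(Every Player) Fix a class of polynomial growth, a sequence $\omega$ as in Theorem 2(b), and $m$, $\epsilon>0$, $\delta>0$. There is $T$ such that, in every $m$-action game on a graph in the class and for every $t\ge\max(T,n^6)$, the distribution $\bar P_t$ is an $(\epsilon+\delta)$-CE with entropy at least $H^*-\delta n$.*

Our players react to their neighbors' actions, and Theorem 1 gives no bound polynomial in $n$. Both features are unavoidable.

**Proposition 1.** *(Limits) Let $\epsilon=0$.*

*(a) Suppose each player randomizes privately, using only her own past actions and past payoff vectors $(M_i(a[i:c]))_{c}$. Then in some $2\times2$ game, $\bar P_t$ does not converge to $P^*$.*

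*(b) Suppose uncoupled players communicate only through their actions, and achieve $\|\bar P_T-P^*\|_1\le1/3$ in every $n$-player two-action game. Then $T=\Omega(2^{n/3})$.*

## 5 Learning Maximum Entropy Correlated Equilibria

### 5.1 Optimization Setup

For weights $\lambda=(\lambda_{i,b,c})\ge0$, define
$$F(\lambda)=\ln\sum_ae^{-\lambda\cdot g(a)},\qquad \pi_\lambda(a)=e^{-\lambda\cdot g(a)-F(\lambda)} .$$
This is the exponential family of Ortiz et al. The function $F$ is convex, has bounded Hessian, and has gradient $-\mathbb E_{\pi_\lambda}g$. For every distribution $P$,
$$\mathrm{KL}(P\|\pi_\lambda)=F(\lambda)-H(P)+\lambda\cdot\mathbb E_Pg. \tag{1}$$
Taking $P=P^*$ writes the dual gap as a sum of two nonnegative terms:
$$\Gamma(\lambda):=F(\lambda)-H^*=\mathrm{KL}(P^*\|\pi_\lambda)+|\lambda\cdot\mathbb E_{P^*}g|. \tag{2}$$

Call $D_i(a)=\lambda_i\cdot r_i(a)$ the *discontent* of player $i$. She can compute it with $m$ payoff look-ups, and $\pi_\lambda\propto\exp(-\sum_iD_i)$.

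### 5.2 Algorithm

Each player holds a *conventional action* $x_i$, initially arbitrary, and weights, initially $\lambda_i^1=0$. Period $j=1,2,\dots$ consists of $j^2$ stages, all using the weights $\lambda^j$. In each stage, player $i$ does the following.

1. *Convention ($j$ rounds).* She plays $x_i$.
2. *Trial (one round).* With probability $1/2$ she plays $y_i=x_i$. Otherwise she *experiments*, playing a uniformly random $y_i\ne x_i$.
3. *Response (one round).* She either *accepts*, by repeating $y_i$, or *objects*, by playing another action. She accepts if no member of $N_i$ experimented, and objects if two or more did. If exactly one did, she accepts with probability
$$\frac1{1+\exp(D_i(y)-D_i(x))}.$$

At the end of the stage she sets $x_i\leftarrow y_i$ if every member of $N_i$ accepted.

Let $Q_j$ be the empirical distribution of the $j^2$ conventions played in period $j$, and let $\hat g^j=\mathbb E_{Q_j}g$. At the end of the period the players update
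$$\lambda^{j+1}=\Pi_{j+1}\big(\lambda^j+\eta_j\hat g^j\big),\qquad\eta_j=j^{-1/2}, \tag{3}$$
where $\Pi_{j+1}$ clips each coordinate to $[0,B_{j+1}]$. Each player's part of this update uses only her own realized regrets.

### 5.3 Convergence

Fix $\lambda$ with entries in $[0,B]$. Write $\pi=\pi_\lambda$, and let $K$ be the transition kernel of the convention over one stage. Put
$$L=\ln m+2kmB,\qquad\rho=2^{-k}e^{-L}.$$

**Lemma 1.** *The distribution $\pi$ is stationary for $K$, and every entry of $K^n$ is at least $(2^{-n}\rho)^n$.*

So (3) is eventually an accurate projected gradient step, which leads to Theorem 1. For large populations we cannot wait for $K$ to mix. We use the next lemma instead. For a set $R$ of players, with marginals $\nu_R$ and $\pi_R$, write
$$\mathrm{KL}_R(\nu)=\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu_R\|\pi_R).$$
This is the relative entropy conditional on the actions in $R$, and it is convex in $\nu$.

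**Lemma 2.** *Let $u\ge1$. Suppose the players outside $R$ are partitioned into blocks of size at most $u$, and no neighborhood meets two blocks. Then, for every $\nu$,*
$$\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu K\|\pi)\ge\kappa\,\mathrm{KL}_R(\nu),\qquad\kappa=\frac{2^{-k^2-k}}{mu}\,e^{-4ukmB}.$$

The constant $\kappa$ does not involve $n$. The partition appears only in the analysis, so the players need not know it. All proofs are in the Appendix.

## 6 A Game-Theoretic Interpretation

The arbiter of Ortiz et al. collects from each player a distribution proportional to $e^{-D_i}$, multiplies these, and normalizes. Here unanimity does the multiplication, since independent responses are all favorable with the product of their probabilities. Normalization is never needed, because the distribution is realized as the fraction of time spent at each convention.

A weight $\lambda_{i,b,c}$ records how persistently player $i$ has wished she had played $c$ when she played $b$. As it grows, she resists conventions that would renew this regret.

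The rule does assume a common clock, and an objection is in effect a one-bit signal sent through play. We leave open whether the clock can be removed, and whether the exponent in Theorem 1(b) can be made independent of the game. We do not claim that our exponents are optimal.

## References

N. Alon, P. Seymour, and R. Thomas. A separator theorem for graphs with an excluded minor and its applications. *STOC*, 1990.

I. Anagnostides, G. Farina, C. Kroer, C.-W. Lee, H. Luo, and T. Sandholm. Uncoupled learning dynamics with $O(\log T)$ swap regret in multiplayer games. arXiv:2204.11417, 2022.

L. Blume. The statistical mechanics of strategic interaction. *Games Econ. Behav.*, 5, 1993.

H. Borowski, J. Marden, and J. Shamma. Learning efficient correlated equilibria. arXiv:1512.02160, 2015.

P. Bürgisser, Y. Li, H. Nieuwboer, and M. Walter. Interior-point methods for unconstrained geometric programming and scaling problems. arXiv:2008.12110, 2020.

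N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.

W. Feng, Y. Sun, and Y. Yin. What can be sampled locally? *PODC*, 2017.

D. Foster and R. Vohra. Calibrated learning and correlated equilibrium. *Games Econ. Behav.*, 21, 1997.

S. Hart and Y. Mansour. How long to equilibrium? *Games Econ. Behav.*, 69, 2010.

S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 68, 2000.

A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49, 1952.

R. Holley. Free energy in a Markovian model of a lattice spin system. *Comm. Math. Phys.*, 23, 1971.

R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 46, 1987.

T. Hutchcroft, O. Rospuskova, and O. Tamuz. Local coordination and the geometry of social networks. arXiv:2602.12571, 2026.

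H. Jang, J. Shin, and Y. Yi. Simulation-based distributed coordination maximization over networks. arXiv:1809.04972, 2018.

L. Jiang and J. Walrand. A distributed CSMA algorithm for throughput and utility maximization in wireless networks. *IEEE/ACM Trans. Netw.*, 18, 2010.

S. Kakade, M. Kearns, J. Langford, and L. Ortiz. Correlated equilibria in graphical games. *EC*, 2003.

B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 5, 1992.

M. Kearns, M. Littman, and S. Singh. Graphical models for game theory. *UAI*, 2001.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 49, 2002.

Z.-Q. Luo and P. Tseng. On the linear convergence of descent methods for convex essentially smooth minimization. *SIAM J. Control Optim.*, 30, 1992.

M. Michel, S. Kapfer, and W. Krauth. Generalized event-chain Monte Carlo. *J. Chem. Phys.*, 140, 2014.

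L. Ortiz, R. Schapire, and S. Kakade. Maximum entropy correlated equilibria. MIT-CSAIL-TR-2006-021, 2006. Conference version: *AISTATS*, 2007.

R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.

D. Straszak and N. Vishnoi. Maximum entropy distributions: bit complexity and stability. arXiv:1711.02036, 2019.

L. Younes. Estimation and annealing for Gibbsian fields. *Ann. Inst. H. Poincaré Probab. Statist.*, 24, 1988.

H. P. Young. Learning by trial and error. *Games Econ. Behav.*, 65, 2009.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## 7 Appendix

### 7.1 Proofs of Lemmas 1 and 2

We have $|D_i|\le mB$, so changing one action changes $\sum_iD_i$ by at most $2kmB$. Under $\pi$, each action of a player therefore has probability at least $e^{-L}$ given any other players' actions. By the chain rule,
$$\mathrm{KL}(\nu_R\|\pi_R)\le|R|L\quad\text{for all }\nu\text{ and }R. \tag{4}$$

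Let $\phi(z)=1/(1+e^{-z})$. Let $K_l$ be the kernel that proposes $y=x[l:c]$, for a uniform $c\ne x_l$, and moves there with probability $\prod_{i\in N_l}\phi(D_i(x)-D_i(y))$.

- *$K_l$ is reversible for $\pi$, and $K_l(x,x[l:c])\ge\rho$ for every $c$, including $c=x_l$.*

  Pf. Since $\phi(z)/\phi(-z)=e^z$, we have $K_l(x,y)/K_l(y,x)=\pi(y)/\pi(x)$. Each factor $\phi$ and its complement are at least $e^{-2mB}/2$, which gives the bound.

- *Let $I$ be the set of experimenters with no other experimenter within distance two. Then $K=\mathbb E K_I$, where $K_I=\prod_{l\in I}K_l$ and the factors commute. Also $\Pr(l\in I)\ge2^{-k^2}$ for each $l$.*

  Pf. The set $I$ is independent of $x$. An experimenter $l\notin I$ shares some neighborhood $N_i$ with another experimenter. Then $i\in N_l$ objects, and $l$ reverts. Members of $I$ have disjoint neighborhoods, so their trials are judged with independent coins. The kernel $K_l$ changes only coordinate $l$, and reads only coordinates within distance two of $l$. There are at most $k^2$ of these, and none belongs to another experimenter.

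Hence $\pi K=\pi$. With probability $2^{-n}$, player $l$ is the only experimenter. Setting the $n$ coordinates one at a time proves Lemma 1.

For Lemma 2, fix $x_R$ and a block $U$. Let $\sigma$ be the conditional law of the block under $\pi$. It does not depend on the other blocks, and neither do the kernels $K_l$ for $l\in U$. Let $S_l$ resample coordinate $l$ from its conditional law under $\sigma$. For a distribution $\mu$ on $\mathcal A^U$, put $\Delta_l=\mathrm{KL}(\mu\|\sigma)-\mathrm{KL}(\mu S_l\|\sigma)$.

- *$\mathrm{KL}(\mu\|\sigma)\le e^{2ukmB}\sum_{l\in U}\Delta_l$.*

  Pf. This is the comparison argument of Holley and Stroock [1987]. Let $f=\mu/\sigma$ and $\psi(f,c)=f\ln(f/c)-f+c\ge0$. Then $\mathrm{KL}(\mu\|\sigma)$ is the infimum of $\mathbb E_\sigma\psi(f,c)$ over constants $c>0$. Likewise, $\Delta_l$ is the infimum over positive functions $c$ that do not depend on coordinate $l$. With uniform expectations in place of $\mathbb E_\sigma$, the first infimum is at most the sum of the others, by tensorization of entropy for product measures. Changing measure costs a factor $\max\sigma/\min\sigma\le e^{2ukmB}$.

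- *$\mathbb E_I\,\mathrm{KL}(\mu K_{I\cap U}\|\sigma)\le(1-\kappa)\mathrm{KL}(\mu\|\sigma)$.*

  Pf. Choose $l$ maximizing $\Delta_l$. We can write $K_l=\rho S_l+(1-\rho)K'$, where $K'$ is a kernel preserving $\sigma$. By convexity, $K_l$ lowers the divergence by at least $\rho\Delta_l$. When $l\in I$, apply $K_l$ first. No other factor raises the divergence. The expected decrease is thus at least $2^{-k^2}\rho\Delta_l\ge\kappa\,\mathrm{KL}(\mu\|\sigma)$.

- *Lemma 2 holds.*

  Pf. By convexity and data processing, $\mathrm{KL}(\nu K\|\pi)\le\mathbb E_I\mathrm{KL}(\nu K_{I\setminus R}\|\pi)$. Fix $I$, draw $X\sim\nu$, and obtain $Y$ by applying $K_{I\setminus R}$. Then $Y_R=X_R$. Number the blocks $U_1,U_2,\dots$. Given $X_R$, the measure $\pi$ is a product of block laws $\sigma_h$, and the blocks are updated independently.

  In the chain rule for $\mathrm{KL}(\nu K_{I\setminus R}\|\pi)$, the $h$th term compares $\sigma_h$ with the law of $Y_{U_h}$ given $X_R$ and the earlier blocks of $Y$. By convexity, conditioning also on the earlier blocks of $X$ can only increase this term. The conditional law then becomes $\mu_hK_{I\cap U_h}$, where $\mu_h$ is the law of $X_{U_h}$ given $X_R$ and the earlier blocks of $X$. Since $\mu_h$ does not depend on $I$, the previous item gives
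$$\mathrm{KL}(\nu K\|\pi)\le\mathrm{KL}(\nu_R\|\pi_R)+(1-\kappa)\sum_h\mathbb E\,\mathrm{KL}(\mu_h\|\sigma_h).$$
  By the chain rule, the last sum is $\mathrm{KL}_R(\nu)$. ∎

### 7.2 Proof of Theorem 1

In this subsection, constants may depend on the game. Unmarked norms are Euclidean.

- *Almost surely, for all large $j$,*
$$\|Q_j-\pi_{\lambda^j}\|_1=O\big(e^{2nkm\|\lambda^j\|_\infty}\sqrt{\ln j}\,/j\big)=O(j^{-1/2}). \tag{5}$$

  Pf. Condition on the history before period $j$. Let $\ell=j^2$, let $X_0,\dots,X_\ell$ be the successive conventions, and let $f$ be the indicator of a joint action. By Lemma 1 with $B=\|\lambda^j\|_\infty$, the function $h=\sum_{s\ge0}(K^sf-\mathbb E_\pi f)$ is bounded by $\tau=n(2^n/\rho)^n=O(e^{2nkmB})$. Also
$$\sum_{s<\ell}\big(f(X_s)-\mathbb E_\pi f\big)=h(X_0)-h(X_\ell)+\sum_{s=1}^\ell\big(h(X_s)-Kh(X_{s-1})\big).$$
  The last sum is a martingale with increments bounded by $2\tau$. By Azuma's inequality, its absolute value exceeds $4\tau\sqrt{\ell\ln j}$ with probability at most $2j^{-2}$. Borel–Cantelli gives the first bound. The second follows from $e^{2nkmB_j}\le j^{1/4+o(1)}$.

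We now work on this event. The gradient error $e_j=\hat g^j+\nabla F(\lambda^j)$ obeys the same bounds.

- *There are $z_0,v\ge0$ with $\Gamma(z_0+sv)=O(e^{-s})$ for $s\ge0$. If $\epsilon>0$, then $\Gamma(z_0)=0$.*

  Pf. Let $S$ be the union of the supports of all $\epsilon$-CE. Some $\epsilon$-CE has support exactly $S$, and the constraints are affine. The problem restricted to $S$ therefore has optimal multipliers $z_0\ge0$ [Rockafellar, 1970, Theorem 28.2], meaning that $\sum_{a\in S}e^{-z_0\cdot g(a)}=e^{H^*}$.

  The linear program that maximizes the mass outside $S$ over all $\epsilon$-CE has value $0$. Its dual gives $v\ge0$ with $v\cdot g(a)\ge\mathbf 1[a\notin S]$ for all $a$. Hence $e^{F(z_0+sv)}\le e^{H^*}+O(e^{-s})$. If $\epsilon>0$, mixing a CE with weight $\epsilon$ of the uniform distribution shows that $S=\mathcal A^n$.

- *For large $j$ and every $z$ with entries in $[0,B_{j+1}]$,*
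$$F(\lambda^{j+1})-F(z)\le\frac{\|\lambda^j-z\|^2-\|\lambda^{j+1}-z\|^2}{2\eta_j}+\|e_j\|\,\|\lambda^{j+1}-z\|. \tag{6}$$

  Pf. Once $1/\eta_j$ exceeds the bound on the Hessian, smoothness and convexity bound the left side by
$$(e_j-\hat g^j)\cdot(\lambda^{j+1}-z)+\|\lambda^{j+1}-\lambda^j\|^2/(2\eta_j).$$
  Since $\Pi_{j+1}$ is a Euclidean projection, $-\eta_j\hat g^j\cdot(\lambda^{j+1}-z)\le(\lambda^j-\lambda^{j+1})\cdot(\lambda^{j+1}-z)$. Expanding this inner product gives (6).

- *For some $c>0$, $\Gamma(\lambda^J)=O\big(J^{-1/2}\ln^2J+e^{-cB_{\lfloor J/2\rfloor}}\big)$.*

  Pf. Take $z=z_0+cB_{\lfloor J/2\rfloor}v$ with $c\|v\|_\infty\le1/2$. For large $J$, its entries are at most $B_{\lfloor J/2\rfloor}$. Sum (6) over $\lfloor J/2\rfloor\le j<J$. All distances are $O(\ln J)$ and $1/\eta_j$ increases, so the right sides total $O(\sqrt J\ln^2J)$. Hence some iterate in this range has gap at most $\Gamma(z)+O(J^{-1/2}\ln^2J)$.

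  Applying (6) with $z=\lambda^j$ shows that a step raises $F$ by at most $\eta_j\|e_j\|^2/2=O(j^{-3/2})$. The remaining steps therefore add $O(J^{-1/2})$.

By (2) and Pinsker's inequality, $\pi_{\lambda^j}\to P^*$, at a polynomial rate if $\beta>0$. By (5), the same holds for $Q_j$. Suppose the first $t$ rounds contain $J$ complete periods, so that $t=\Theta(J^4)$. Trials, responses and the unfinished period make up a fraction $O(1/J)$ of these rounds. Thus
$$\|\hat P_t-P^*\|_1=O\Big(J^{-1}+J^{-4}\sum_{j\le J}j^3\|Q_j-P^*\|_1\Big). \tag{7}$$
This proves convergence and part (b).

For (a) we use an error bound in the style of Luo and Tseng [1992]. Let $\epsilon>0$ and $Z=\{\lambda\ge0:\Gamma(\lambda)=0\}$.

- *There is $c>0$ such that $\Gamma(\lambda)\ge c\operatorname{dist}(\lambda,Z)^2$ whenever $\lambda\ge0$ and $\Gamma(\lambda)$ is small enough.*

  Pf. By (2), $P^*=\pi_{z_0}$ has full support. Moreover, $Z$ is cut out of the orthant by the linear equations $\lambda\cdot\mathbb E_{P^*}g=0$ and $(\lambda-z_0)\cdot(g(a)-g(a'))=0$ for all $a,a'$. The first has residual at most $\Gamma(\lambda)$. The other residuals are differences between log-probability ratios under $\pi_\lambda$ and $P^*$, so they are $O(\sqrt{\Gamma(\lambda)})$ by Pinsker's inequality. The distance to a nonempty polyhedron is at most a constant times the largest residual [Hoffman, 1952].

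- *$d_j:=\operatorname{dist}(\lambda^j,Z)=O(\sqrt{\ln j}/j)$.*

  Pf. Applying (1) to an exact CE gives $F(\lambda)\ge\epsilon\|\lambda\|_1$. So $Z$ and the iterates are bounded, and (5) gives $\|e_j\|=O(\sqrt{\ln j}/j)$.

  Let $\tilde\lambda$ be the result of step $j$ with the exact gradient. Inequality (6) holds for it with no error term. Taking $z=\lambda^j$ shows that $\Gamma(\tilde\lambda)\le\Gamma(\lambda^j)$, which is small for large $j$. Taking $z$ to be the point of $Z$ nearest $\lambda^j$ then gives $(1+2c\eta_j)\operatorname{dist}(\tilde\lambda,Z)^2\le d_j^2$. Projection is nonexpansive, so for large $j$,
$$d_{j+1}\le(1-c\eta_j/2)\,d_j+\eta_j\|e_j\|.$$
  Consecutive values of $\sqrt{\ln j}/j$ have ratio $1-O(1/j)=1-o(\eta_j)$. The claim follows by induction.

The map $\lambda\mapsto\pi_\lambda$ is Lipschitz and the iterates are bounded, so (5) gives $\|Q_j-P^*\|_1=O(\sqrt{\ln j}/j)$. Now (7) proves (a). ∎

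### 7.3 Proof of Corollary 1

Take $\epsilon=0$ and $\beta>0$. Let $t_j=j^2(j+2)$ be the length of period $j$. Extend this period to $h_j=\lceil\ln(j+2)\rceil$ consecutive passes of $t_j$ rounds, all with the weights $\lambda^j$. Only the first pass is used in (3).

If one of a player's regrets, summed from the start of the period, exceeds $2t_j$, she uses a fallback rule until the period ends. She then resumes with her last conventional action. As the fallback, take a rule whose internal regret over a given horizon $T$ is $O(\sqrt{T\ln(m/\zeta)})$ with probability $1-\zeta$ [Cesa-Bianchi and Lugosi, 2006, Section 4.4]. Use $\zeta=j^{-2}$.

Against any opponents, her regret in period $j$ is almost surely at most $2t_j+1+O(\sqrt{h_jt_j\ln j})=o(h_jt_j)$ for large $j$. The unfinished period is a vanishing fraction of time. This proves the first claim.

In self-play the first pass is never interrupted, and Section 7.2 allows an arbitrary convention at the start of each period. So $\pi_{\lambda^j}\to P^*$ at a polynomial rate. Consider each period as it would run without interruptions. Since $\sum_jh_jj^{-2}<\infty$, bound (5) eventually holds for all its passes. Every running regret is then at most $t_j+O(h_jt_jj^{-\gamma'})$ for some $\gamma'>0$. This is below $2t_j$ for large $j$. Hence only finitely many periods are interrupted, and $\hat P_t\to P^*$. ∎

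### 7.4 Proof of Theorem 2

That (b) implies (c) is immediate.

**(a) implies (b).** Here constants, and the meaning of "large", depend only on $k$ and $m$. Let $J$, the number of complete periods in the first $t$ rounds, be large. Put $j_0=\lceil J^{3/4}\rceil$ and $\chi=J^{-1/2}\ln^2J$. Let $j$ range over $j_0,\dots,J$, with weights $w_j\propto j^3$ that sum to one.

Let $\nu_j$ be the conditional expectation of $Q_j$ given the history before period $j$, and let $\nu=\sum_jw_j\mathbb E\nu_j$. Then $\hat g^j$ has conditional expectation $\mathbb E_{\nu_j}g$. Counting rounds shows that $\bar P_t$ is a mixture giving weight $1-O(1/J)$ to $\nu$.

Set $u_j=\min\{n,\ \ln j/(8km\omega_j)\}\ge1$ and $L_j=\ln m+2kmB_j$.

- *For any $R$ and blocks as in Lemma 2, with $u=u_j$ and $\pi=\pi_{\lambda^j}$,*
$$\mathrm{KL}_R(\nu_j)=O(n\ln^2j/j). \tag{8}$$

  Pf. Sum Lemma 2 over the $j^2$ stages. By (4), the total decrease is at most $nL_j$. Convexity gives $\mathrm{KL}_R(\nu_j)\le nL_j/(\kappa j^2)$. Now $u_jB_j\le u_j\omega_j+n\beta\ln j\le\ln j/(4km)$, so $1/\kappa=O(j\ln j)$. Also $L_j=O(\ln j)$.

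- *$\mathrm{KL}(\nu_j\|\pi_{\lambda^j})=O(n\xi)$, where $\xi=\omega_J\,\alpha_G\big(c(\ln J)^{4/5}\big)+\chi$ and $c>0$ is a constant.*

  Pf. Remove $\alpha_G(u_j)n$ vertices so as to leave components of size at most $u_j$. Let $R$ be the union of the neighborhoods of the removed vertices. Take as blocks the components with $R$ deleted. No neighborhood meets two blocks. By (4) and (8), the divergence is at most $kn\alpha_G(u_j)L_j+O(n\chi)$.

  If $u_j=n$, the first term vanishes. Otherwise $n>\ln j/(8km\omega_j)$, so $\beta\ln j<\omega_j$ and $L_j=O(\omega_J)$. In this case also $u_j\ge c(\ln J)^{4/5}$.

- *For each coordinate $e=(i,b,c)$ and each $z\in[0,B_{j_0}]$,*
$$\sum_jw_j(z-\lambda^j_e)\,\hat g^j_e\le O(\chi). \tag{9}$$

  Pf. This is the argument of Zinkevich [2003]. By (3) and $|\hat g_e^j|\le2$,
$$(z-\lambda^j_e)\hat g^j_e\le\frac{(\lambda_e^j-z)^2-(\lambda_e^{j+1}-z)^2}{2\eta_j}+2\eta_j .$$
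  Since $w_j/\eta_j$ increases, the weighted sum is at most $w_JB_J^2/(2\eta_J)+2\sum_jw_j\eta_j=O(\chi)$.

- *$H(\bar P_t)\ge H^*-O(n\xi)$ and $\operatorname{viol}(\bar P_t)=O\big(n(1+\xi)/\omega_{j_0}\big)$.*

  Pf. By (1) and $F\ge H^*$, we have $H(\nu_j)-\lambda^j\cdot\mathbb E_{\nu_j}g\ge H^*-O(n\xi)$. Take expectations, average over $j$, and use concavity of $H$. Apply (9) with $z=B_{j_0}$ in the coordinates where $\mathbb E_\nu g$ is positive, and $z=0$ in the others. This gives
$$H(\nu)-B_{j_0}\operatorname{viol}(\nu)\ge H^*-O(n\xi).$$
  Both claims follow for $\nu$, since $H(\nu)-H^*\le n\ln m$. Passing from $\nu$ to $\bar P_t$ costs $O(n/J)$ in each.

Let $\alpha=\sup_{G\in\mathcal C}\alpha_G$, and choose $\omega_j=\min\{(1+\ln j)^{1/5},\ \alpha(\sqrt{\ln j})^{-1/2}\}$. Then $\omega_j\to\infty$, and $\xi\to0$ uniformly over $\mathcal C$. This proves (b). If $\alpha(u)=O(u^{-1/2})$, the default $\omega$ makes both errors $O(n(\ln t)^{-1/5})$, which gives the stated $T$.

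**(c) implies (a).** We use *avoidance games*. Player $i$ has a set $W_i$ of bad joint actions, determined by the actions in $N_i$. Her payoff is $0$ on $W_i$ and $1$ elsewhere. She also has a safe action, which is never bad for her. Her expected regrets toward the safe action sum to $P(W_i)$. So, for $\epsilon=0$,
$$\sum_iP(W_i)\le\operatorname{viol}(P). \tag{10}$$
Any distribution avoiding every $W_i$ is a CE. Hence $P^*$ is uniform on the joint actions that are bad for nobody.

Fix an integer $q\ge3$. Let an action be a pair $(b_i,c_i)\in\{\pm1\}\times\{0,\dots,q-1\}$. Given hidden signs $\theta\in\{\pm1\}^n$, call an edge $il$ *broken* if $b_ib_l\ne\theta_i\theta_l$. Let $W_i$ be the event that $c_i\neq0$ and some edge at $i$ is broken. Apply (c) with $m=2q$ and $\delta=1/\ln q$, and write $P=\bar P_T$.

- *For each $\theta$, the expected number of broken edges under $P$ is at most $2kn/\ln q$.*

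  Pf. Playing $b=\theta$ with uniform $c$ shows that $H^*\ge n\ln q$. Subadditivity gives $H(P)\le\sum_i[2\ln2+P(c_i\ne0)\ln q]$. Hence $\sum_iP(c_i=0)\le n(2\ln2+\delta)/\ln q$. An endpoint $i$ of a broken edge either has $c_i=0$ or suffers $W_i$. By (10), there are at most $4n/\ln q$ such endpoints in expectation. Each meets at most $k$ edges, and each edge has two endpoints.

Draw $\theta$ uniformly. Fix all other randomness, including the random round, so that this bound holds on average over $\theta$. Then $f_i(\theta)=\theta_ib_i$ is a $\pm1$-valued function of the signs within distance $T+1$ of $i$. The signs $\theta$ and $-\theta$ define the same game, so $f_i$ is odd. Its squared Fourier coefficients $\mu_i(S)=\hat f_i(S)^2$ therefore form a probability distribution on the *nonempty* subsets of that ball.

Let $p_{il}=\Pr(f_i\ne f_l)$, the probability that $il$ is broken. By Cauchy–Schwarz and Parseval,
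$$\|\mu_i-\mu_l\|_1\le\|f_i-f_l\|_{L^2}\|f_i+f_l\|_{L^2}\le4\sqrt{p_{il}} .$$

- *There are jointly distributed sets $S_i\sim\mu_i$ with $\Pr(S_i\ne S_l)\le\|\mu_i-\mu_l\|_1$ for all $i,l$.*

  Pf. This is correlated sampling [Kleinberg and Tardos, 2002]. Draw a common sequence of independent uniform pairs $(S,y)$, with $S$ a set of players and $y\in[0,1]$. Let $S_i$ come from the first pair with $y<\mu_i(S)$. Players $i$ and $l$ use the same pair with probability $\sum_S\min(\mu_i,\mu_l)/\sum_S\max(\mu_i,\mu_l)\ge1-\|\mu_i-\mu_l\|_1$.

The graph has at most $kn/2$ edges. By Cauchy–Schwarz, some outcome has at most $4kn/\sqrt{\ln q}$ edges with $S_i\ne S_l$. Remove one endpoint of each. All players in a remaining component share one nonempty set $S$, so they lie within distance $T+1$ of a fixed element of $S$. Thus $\alpha_G(k^{T+1})\le4k/\sqrt{\ln q}$ for every $G\in\mathcal C$. Since $q$ was arbitrary, $\mathcal C$ is hyperfinite. ∎

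### 7.5 Proof of Theorem 3

The entropy bound comes from Theorem 2. Keep the notation from the proof that (a) implies (b). Constants may now depend also on $\epsilon$ and the growth bound.

Fix a player $i$, let $U_s$ be the ball of radius $s$ about her, and put $q=2/(2+\epsilon)<1$. Polynomial growth gives $\sum_sq^s|U_s|=O(1)$. It also lets us choose $S=O(\ln\ln J)$ with $q^S|U_{S+1}|B_J\le1$. For large $J$, we have $|U_S|\le u_j$ for all $j_0\le j\le J$. In period $j$, write $\Lambda_s=\sum_{l\in U_s}\|\lambda^j_l\|_1$.

- *If $J$ is large and $t\ge n^6$, then for every $s\le S$,*
$$\sum_{l\in U_s}\lambda_l^j\cdot\mathbb E_{\nu_j}g_l\le1+|U_s|\ln m+2\Lambda_{s+1}-(2+\epsilon)\Lambda_s. \tag{11}$$

  Pf. Apply (8) with the single block $U_s$ and with $R$ its complement. Since $n=O(J^{2/3})$ and $j\ge J^{3/4}$, we get $\mathrm{KL}_R(\nu_j)\le1$.

  Let $\nu'$ have the same marginal on $R$ as $\nu_j$. Under $\nu'$, given $x_R$, let $U_s$ play a Nash equilibrium of the induced game. The quantity $\mathrm{KL}_R$ equals expected total discontent, minus conditional entropy, plus a term depending only on the marginal on $R$. Since $\mathrm{KL}_R(\nu')\ge0$,
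$$\mathbb E_{\nu_j}\sum_lD_l-\mathbb E_{\nu'}\sum_lD_l\le1+|U_s|\ln m .$$
  For $l\in U_s$ we have $\mathbb E_{\nu'}D_l\le0$. For $l\notin U_{s+1}$ the two expectations agree. For the remaining $l$ they differ by at most $2\|\lambda_l^j\|_1$. Substituting $D_l=\lambda^j_l\cdot g_l+\epsilon\|\lambda^j_l\|_1$ for $l\in U_s$ gives (11).

Multiply (11) by $q^s$ and sum over $0\le s\le S$. The terms in $\Lambda$ telescope to at most $2q^S\Lambda_{S+1}\le2m^2$. With $c_l=\sum_{s\le S:\,l\in U_s}q^s$, we obtain
$$\sum_lc_l\,\lambda_l^j\cdot\mathbb E_{\nu_j}g_l\le O(1).$$
The numbers $c_l$ do not depend on $j$. They satisfy $c_i\ge1$ and $\sum_lc_l=O(1)$.

Take expectations and average over $j$. Add the inequalities (9), weighting those of player $l$ by $c_l$, with $z=B_{j_0}$ in one coordinate $e$ of player $i$ and $z=0$ in all others. This gives $B_{j_0}\mathbb E_\nu g_e\le O(1)$. Hence $\mathbb E_{\bar P_t}g_e\le O(1/\omega_{j_0}+1/J)$, uniformly in $i$ and $e$. This is at most $\delta$ once $t\ge T$. ∎

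### 7.6 Proof of Proposition 1

Both parts use avoidance games with actions $\{0,1\}$.

(a) Let $W_1$ be empty, so that player 1 has constant payoff. If $W_2=\{(1,1)\}$, then $P^*(a_1=1)=1/3$. If $W_2=\{(0,1)\}$, then $P^*(a_1=1)=2/3$. Player 1 receives the same payoff vectors in both games, so her play has the same law in both. Convergence must fail in one of them.

(b) Let $h=\lfloor(n-2)/3\rfloor\ge5$, and let $X_1,X_2\subseteq\{0,1\}^h$. Players $3,\dots,h+2$ have no bad outcomes, and we call their joint action the *address*. For $i=1,2$, it is bad for player $i$ to play $1$ when the address is outside $X_i$. For each of the remaining players, of whom there are at least $2h$, it is bad to play $1$ unless $a_1=a_2=1$. Action $0$ is safe for everyone.

Let $E$ be the event $a_1=a_2=1$. Among the joint actions that are bad for nobody, at most $3\cdot2^h$ lie outside $E$. If $X_1$ and $X_2$ are disjoint, none lies in $E$, so $P^*(E)=0$. Otherwise at least $2^{2h}$ do, so $P^*(E)\ge0.9$. Hence $\bar P_T(E)\le1/6$ in the first case, and $\bar P_T(E)>2/3$ in the second.

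Two parties holding $X_1$ and $X_2$ can simulate the dynamics with shared coins, exchanging the actions of players 1 and 2 in each round. Testing $E$ in a random round decides disjointness with error at most $1/3$, using $2T$ bits. Any such protocol needs $\Omega(2^h)$ bits [Kalyanasundaram and Schnitger, 1992]. ∎
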